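# The Exact Worst-Case Exponent and the Smoothed Complexity of the Majorize-Minimize-Mean Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Majorize-Minimize-Mean (MMM) Algorithm approximates a sample mean of graphs by alternately aligning and averaging. Jain showed that its accumulation points satisfy a necessary condition of optimality, and later work showed that it terminates. We determine how many iterations it needs. Consider $n$ graphs with $m$ nodes and attributes in $\mathbb R^d$, where $m=2$ or $m\ge16$. For fixed $m$ and $d$, the worst case is $\Theta(n^{D-2d-1})$ iterations, where $D$ is the dimension of the space of attribute matrices. We also show that slow runs are unstable. After a Gaussian perturbation of size $\sigma$, with high probability every run reaches a strict local minimum within a number of iterations polynomial in $n$, $d$, $1/\sigma$ and $m!$. Up to logarithms, the exponent of $n$ is then at most six, whatever the size of the graphs.

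## 1 Introduction

Many statistical procedures for graphs start by computing a sample mean. Since the nodes of a graph have no preferred order, a mean of $X_1,\dots,X_n$ is defined as a minimizer of the sample Fréchet function
$$F_n(Z)=\sum_{i=1}^n\delta(X_i,Z)^2,$$
where $\delta$ is the Euclidean distance after optimal matching of the nodes. Jain [1] proposed the MMM-Algorithm for this problem. His convergence theorem [1, Theorem 3.7] states that the values of $F_n$ converge and that all accumulation points satisfy a necessary condition of optimality.

Each iteration solves $n$ graph matching problems, which are NP-hard. The number of iterations therefore matters, and convergence alone leaves three questions:

- (Q1) How many iterations are always enough?
- (Q2) Are there samples that need that many?
- (Q3) Do such samples remain slow when their attributes are noisy?

We answer them with two results.

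1. *Worst case.* We bound the number of iterations for all initial solutions and all ways of breaking ties. We then construct samples that attain the exponent of $n$ in this bound exactly.
2. *Perturbed samples.* We prove a bound in which the exponent of $n$ is an absolute constant. It holds for all initial solutions simultaneously.

Section 2 fixes notation, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

### 1.1 Related Work

**Theory.** The strongest earlier convergence results for MMM that we know of are qualitative. Devilliers et al. [2, Propositions 2.7 and 2.8] study the same iteration for finite groups, under the name max-max. They prove that it terminates, and that its output is a local minimum if the final alignments are unique. Calissano et al. [3] obtain results of this kind in graph space for their Align All and Compute algorithm.

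Mixon et al. [4] prove that sample means in orbit spaces are generically unique and NP-hard to compute. They note that the iteration is Lloyd's k-means method applied to the union of the sample orbits, but do not analyze it.

**Algorithms.** For Lloyd's method there are cell-counting upper bounds [5], superpolynomial and exponential lower bounds [6, 7], and a polynomial smoothed bound [8]. These do not settle (Q2) or (Q3). The slow instances are not unions of orbits, and the points of one orbit cannot be perturbed independently.

The closest quantitative work is that of Brüning et al. [9] on averaging time series. They give a cell-counting bound, an exponential lower bound, and a smoothed bound that is exponential in the sample size for fixed dimension.

We use several ideas from this literature. Our worst-case upper bound adapts the cell counting of [5, 9]. Our lower bound lets a large gadget restart a small one, as in [6, 7]. Our smoothed analysis treats steps with few and many changes separately, as in [8, 10]. The new ingredients are a counter that gains a factor of order $n$ in every available dimension, its realization by node permutations, and a lower bound on the asymmetry of the iterates.

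## 2 Graph Edit Kernel Spaces

**Matrix Representations.** Fix $m\ge2$ and $d\ge1$. A graph with $m$ nodes is represented by an $m\times m$ matrix with entries in $\mathbb R^d$. The diagonal holds the node attributes, and missing edges have attribute zero. Let $V$ be the space of all such matrices (directed graphs) or of the symmetric ones (undirected graphs), with the Frobenius inner product. Its dimension is $D=dm^2$ or $D=dm(m+1)/2$, respectively.

**Alignments.** The group $G$ of node permutations has order $N=m!$ and acts orthogonally on $V$. The graph edit kernel metric is $\delta(X,Y)=\min_{g\in G}\|gX-Y\|$. We call $gX$ *aligned* to $Y$ if $g$ attains this minimum, that is, if $g$ maximizes $\langle gX,Y\rangle$.

**Symmetry.** We write $\operatorname{Fix}(g)$ and $\operatorname{Fix}(G)$ for the subspaces fixed by $g$ and by all of $G$. A matrix is *asymmetric* if only the identity fixes it. The space $\operatorname{Fix}(G)$ consists of the matrices that are constant on the diagonal and constant off it, so it has dimension $2d$. We put
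$$k=D-2d-1 .$$

## 3 Convergence of the Majorize-Minimize-Mean Algorithm

Let $X_1,\dots,X_n\in V$ with $n\ge2$. A *run* of MMM starts at any $M_0\in V$ and sets
$$M_{t+1}=\frac1n\sum_{i=1}^n g_i^{t+1}X_i,\qquad\text{where each }g_i^{t+1}X_i\text{ is aligned to }M_t .$$
Ties may be broken arbitrarily, and differently at different times. Iteration $t$ is an *update* if $M_{t+1}\ne M_t$. A matrix is *stationary* if it is the average of representations of the sample graphs that are aligned to it. This is the necessary condition of optimality in [1].

### 3.1 Worst-Case Number of Iterations

The first result answers (Q1) and (Q2).

**Theorem 3.1.**

1. *Every run has at most $4(nN^2)^k+3$ updates. In particular, it is eventually constant and its limit is stationary.*
2. *Let $k\ge1$, and let $m=2$ or $m\ge16$. For every $n\ge6k^2$ there are a sample of size $n$ and a run whose first $\lfloor n/(6k^2)\rfloor^k$ iterations are all updates. This run starts at a sample graph and has no ties.*

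*For these $m$ and $d$, the worst-case number of updates is therefore $\Theta(n^k)$ as $n\to\infty$.*

Proof: Sections A.1 and A.2. ∎

For directed graphs, the proof of part 2 works for all $m\ge11$. If the graphs may grow with the sample, the same construction gives exponentially long runs.

**Corollary 3.2.** *For infinitely many $n$, there is a sample of size $n$ with a run of at least $2^{(n-2)/7}$ updates. One can take either $m=2$ and $d=O(n)$, or $d=1$ and $m=O(\sqrt n)$.*

Proof: Section A.2. ∎

### 3.2 Smoothed Number of Iterations

To answer (Q3), consider a *perturbed sample*
$$X_i=\bar X_i+\sigma\xi_i,\qquad \|\bar X_i\|\le1,\quad 0<\sigma\le1 .$$
Here the $\bar X_i$ are arbitrary and the $\xi_i$ are independent standard Gaussian vectors in $V$. Let $T^*$ be the largest number of updates over all runs on this sample. Thus the initial solution may depend on the noise.

**Theorem 3.3.** *Put $\Phi=n^6N^{16}(D+\ln n)^4\sigma^{-8}$. There is an absolute constant $C$ such that the following hold for every perturbed sample.*

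1. *For $0<\theta\le\frac12$, with probability at least $1-6\theta^{d(m-1)}$ we have*
$$T^*\le C\,\Phi\,\theta^{-4}\ln^4(1/\theta).$$
2. *If $d(m-1)\ge5$, then $\mathbb E\,T^*\le C\Phi$.*
3. *Almost surely, the limit of every run is a strict local minimum of $F_n$.*

Proof: Section A.3. ∎

Matching two graphs by enumeration already takes $N$ comparisons. Under the hypothesis of part 2, the expected cost of a whole run is thus polynomial in $1/\sigma$ and in the cost of one iteration performed by enumeration.

### 3.3 A Guarded Variant

The dependence on $N$ can be removed by preventing realignments from cancelling each other. After the first iteration, let $\Delta_i$ be the change that realignment to the current mean would make to the representation of the $i$-th graph. *Guarded MMM* stops if all $\Delta_i$ vanish. It takes the usual step if $\|\sum_i\Delta_i\|\ge\max_i\|\Delta_i\|$, and otherwise applies only one longest $\Delta_i$. Such single moves were studied for Lloyd's method in [11].

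**Proposition 3.4.** *Let $0<\eta<1$. On a perturbed sample, with probability at least $1-\eta$, guarded MMM stops at a stationary matrix after $O\big(n^4m^4(D+\ln(n/\eta))/(\sigma\eta)^2\big)$ iterations, from every initial solution.*

Proof: Section A.4. ∎

## 4 Conclusion

In the worst case, the number of iterations of MMM grows with the sample size at the exponent $D-2d-1$. Noise replaces this exponent by an absolute constant. These results concern convergence to stationary points and local minima, which need not be sample means.

Two questions remain open. Our lower bound does not cover $3\le m\le10$ for directed graphs or $3\le m\le15$ for undirected graphs. We also do not know whether the unmodified algorithm has smoothed complexity polynomial in $m$.

## A Proofs

Write $S_t=nM_t$ and $\mathcal P=\{\sum_ig_iX_i: g_i\in G\}$, so that $S_t\in\mathcal P$ for $t\ge1$. We call a sum in $\mathcal P$ aligned to $Y$ if all its summands are. Such a sum maximizes $\langle\cdot,Y\rangle$ on $\mathcal P$. Hence, if $S,S'\in\mathcal P$ and $S'$ is aligned to $S$, then
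$$\|S'\|^2-\|S\|^2=\|S'-S\|^2+2\langle S'-S,S\rangle,\qquad \langle S'-S,S\rangle\ge0. \tag{1}$$
So for $t\ge1$ the norm $\|S_t\|$ never decreases, and it increases strictly at each update.

### A.1 Proof of Theorem 3.1, Part 1

Let $a(H,k)$ be the largest number of sign vectors in $\{-,0,+\}^H$ realized by $H$ affine functions on $\mathbb R^k$. Adding one function gives
$$a(H,k)\le a(H-1,k)+2a(H-1,k-1).$$
Since $a(0,k)=a(H,0)=1$, induction yields $a(H,k)\le(2H+1)^k$.

The optimal alignments to $Y$ are determined by the signs of the $H=n\binom N2$ linear forms $\langle gX_i-hX_i,Y\rangle$. These forms vanish on $\operatorname{Fix}(G)$, so we may take $Y$ in a space of dimension $k+1$.

Pick one point for each realized nonzero sign vector, and a linear functional that vanishes at none of these points. Positive scaling moves the points into the two affine hyperplanes on which the functional equals $\pm1$. There are therefore at most $2(2H+1)^k+1\le2(nN^2)^k+1$ sign vectors.

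Suppose that $1\le t<t'<t''$ are updates and that $S_t$ and $S_{t''}$ have the same sign vector. Then $S_{t+1}$ is aligned to $S_{t''}$, and (1) gives $\|S_{t+1}\|\ge\|S_{t''}\|$. This contradicts
$$\|S_{t+1}\|\le\|S_{t'}\|<\|S_{t'+1}\|\le\|S_{t''}\|.$$
So each sign vector accounts for at most two updates with $t\ge1$. Adding the iteration $t=0$ gives the bound. Finally, $M_{t+1}=M_t$ implies that $M_t$ is stationary. ∎

### A.2 Proof of Theorem 3.1, Part 2, and of Corollary 3.2

We build a counter from switches, simulate the switches by graphs, and show that node permutations provide the directions the counter needs.

#### The counter

A *switch system* in a Euclidean space $W$ is a list of vectors $v_1,\dots,v_J\in W$ with real thresholds $\tau_1,\dots,\tau_J$. A state $a\in\{0,1\}^J$ has *position* $y(a)=\sum_ja_jv_j$. In the next state, switch $j$ is on exactly if $\langle v_j,y(a)\rangle>\tau_j$. A run of the system is *strict* if equality never occurs in these comparisons.

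Given an orthonormal basis $f_1,\dots,f_k$ of $W$, put $U_\ell=\operatorname{span}(f_1,\dots,f_\ell)$, $f_0=0$ and $U_0=U_{-1}=\{0\}$. Let $\mathcal D\subseteq W$ be closed under positive scaling. We call $\mathcal D$ *$p$-rich* if the basis can be chosen so that, for $1\le\ell\le k$,

> every $x\in\operatorname{span}(f_{\ell-1},f_\ell)$ is the average of $p$ vectors, not necessarily distinct, from $\mathcal D\cap(x+U_{\ell-2})$.

For example, $W$ itself is $1$-rich.

**Lemma A.1.** *Let $\mathcal D$ be $p$-rich in a space of dimension $k\ge1$, and let $q\ge1$ be an integer. There is a system of $pk(3q+1)$ switches with vectors in $\mathcal D$ that has a strict run whose position changes in each of the first $q^k$ steps.*

*Proof.* We first choose directions, for $\ell=k,k-1,\dots,1$ in this order. Choose $0<\rho_\ell\le\frac14$. For $c\in\{1,-2\}$, let $\mathcal W_\ell(c)$ be the list of $p$ vectors that richness provides for $x=f_\ell+c\rho_\ell f_{\ell-1}$. If $\ell<k$, we take $\rho_\ell$ so small that
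$$4\rho_\ell\,|\langle w,f_{\ell-1}\rangle|\le\rho_{\ell+1}\qquad\text{for all }w\in\mathcal W_{\ell+1}(1). \tag{2}$$

We now build systems $\Sigma_\ell$ consisting of levels $1,\dots,\ell$. Let $\mathsf e_\ell$ be the state with all switches on. Let $\mathsf s_\ell$ be the state with level $\ell$ off and all other switches on. Put $T_0=0$ and $T_\ell=q(T_{\ell-1}+3)+1$. We maintain three properties.

- (a) The vectors of level $\ell$ lie in $\mathcal D\cap U_\ell$ and have positive $f_\ell$-component.
- (b) The run from $\mathsf s_\ell$ is strict. It changes position in each of its first $T_\ell$ steps, reaches $\mathsf e_\ell$ at time $T_\ell$, and stays there.
- (c) If $\ell<k$, its positions $y_t$ satisfy $\langle w,y_t\rangle<\langle w,y(\mathsf e_\ell)\rangle$ for all $t<T_\ell$ and $w\in\mathcal W_{\ell+1}(1)$.

These hold vacuously for the empty system $\Sigma_0$. Suppose that $\Sigma_{\ell-1}$ has been built. By (c), for each $w\in\mathcal W_\ell(1)$ there is a number $\gamma_w<\langle w,y(\mathsf e_{\ell-1})\rangle$ that exceeds $\langle w,y_t\rangle$ at all times $t<T_{\ell-1}$ of its run.

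*The new level.* Level $\ell$ has blocks $b=1,\dots,3q+1$. Put $c_b=-2$ if $b\equiv2\pmod3$, and $c_b=1$ otherwise. Let $K$ be large. Block $b$ has one switch with vector $Kw/p$ for each $w\in\mathcal W_\ell(c_b)$, so (a) holds. We choose its threshold so that it is on in the next state exactly if
$$\langle w,y\rangle>\begin{cases}K(b-1)+\gamma_w&\text{if }b\equiv1\pmod3,\\ K(b-\tfrac32)&\text{otherwise.}\end{cases}$$

Let $(j,a)$ denote the state in which exactly the first $j$ blocks are on and $\Sigma_{\ell-1}$ is in state $a$. Its position is
$$y=K\,(jf_\ell+\rho_\ell C_jf_{\ell-1})+y(a), \tag{3}$$
where $C_j=c_1+\dots+c_j$ equals $0,1,-1$ for $j\equiv0,1,2\pmod 3$, respectively.

*The run.* For $w$ in block $b$, equation (3) gives
$$\langle w,y\rangle=Kj+K\rho_\ell^2c_bC_j\|f_{\ell-1}\|^2+\langle w,y(a)\rangle .$$
The middle term has absolute value at most $K/8$, and the last term is bounded independently of $K$. So for large $K$, blocks $b\le j$ stay on and blocks $b\ge j+2$ stay off. If $j\not\equiv0$, block $j+1$ turns on. If $j\equiv0$, its switches turn on exactly if $\langle w,y(a)\rangle>\gamma_w$. Along the run of $\Sigma_{\ell-1}$, they therefore turn on together, when $a=\mathsf e_{\ell-1}$.

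By (a) and (3), the new level adds nothing to the inner products tested by levels below $\ell-1$. For a switch $v$ of level $\ell-1$, it adds $K\rho_\ell C_j\langle v,f_{\ell-1}\rangle$. There are three cases.

- If $j\equiv0$, then $\Sigma_{\ell-1}$ evolves undisturbed.
- If $j\equiv1$, the state $\mathsf e_{\ell-1}$ is preserved.
- If $j\equiv2$ and $K$ is large, then $\mathsf e_{\ell-1}$ is sent to $\mathsf s_{\ell-1}$.

Dropping the index $\ell-1$, we obtain for $i=0,\dots,q-1$ the following sequence of $T_{\ell-1}+3$ steps:
$$(3i,\mathsf e)\to(3i+1,\mathsf e)\to(3i+2,\mathsf e)\to(3i+3,\mathsf s)\to\dots\to(3i+3,\mathsf e).$$
One more step leads to the fixed state $(3q+1,\mathsf e)$. All comparisons are strict, and each of these steps changes $j$ or $y(a)$. This proves (b).

Before time $T_\ell$ we have $j\le3q$. For $w\in\mathcal W_{\ell+1}(1)$, (2) and (3) give
$$\langle w,y(\mathsf e_\ell)-y_t\rangle\ge K\rho_{\ell+1}-2K\rho_\ell|\langle w,f_{\ell-1}\rangle|-O(1)\ge\tfrac12K\rho_{\ell+1}-O(1)$$
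as $K\to\infty$. So (c) holds for large $K$. The lemma follows because $T_k\ge q^k$. ∎

#### From switches to graphs

Fix an asymmetric $Z\in V$. The space $W=(\operatorname{Fix}(G)+\mathbb RZ)^\perp$ has dimension $k$. Call $(Y,g)$ a *wall pair* if $g\ne1$ and the function $h\mapsto\langle hY,Z\rangle$ is maximal exactly at $h=1$ and $h=g$. Let $\mathcal D_Z\subseteq W$ be the closure of the set of vectors $gY-Y$ arising from wall pairs.

The set $\mathcal D_Z$ is closed under positive scaling. It is also closed under negation, because $(gY,g^{-1})$ is a wall pair whenever $(Y,g)$ is.

**Lemma A.2.** *Let $(a_t)$ be a strict run of $J$ switches with vectors in $\mathcal D_Z$, and let $n\ge J+2$. There are a sample of size $n$ and a run of MMM, started at a sample graph and without ties, in which $t$ is an update whenever $y(a_{t+1})\ne y(a_t)$.*

*Proof.* There are finitely many states, so small changes of the vectors preserve the strict run and its changes of position. We may thus assume that $v_j=g_jY_j-Y_j$ for wall pairs $(Y_j,g_j)$. Since $Z$ is asymmetric, there are $E_j\in V$ with $\langle g_jE_j-E_j,Z\rangle=-\tau_j$. For large $\Lambda$ and $j\le J$, put
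$$X_j=Y_j+E_j/\Lambda,\qquad v_j'=g_jX_j-X_j,\qquad S(a)=\Lambda Z+\sum_ja_jv_j'.$$
Add $n-J-1$ copies of $M_0=S(a_0)/n$ to the sample. Choose the last graph so that $\sum_iX_i=\Lambda Z$. It equals $\frac{J+1}n\Lambda Z+O(1)$.

As $\Lambda\to\infty$, we have $S(a)/\Lambda\to Z$ for every state $a$. For large $\Lambda$, the identity is therefore the unique optimal alignment to $S(a)$ of each of the last $n-J$ graphs. For $X_j$ with $j\le J$, only $1$ and $g_j$ can be optimal. The choice between them is decided by the sign of
$$\langle v_j',S(a)\rangle=\langle v_j,y(a)\rangle-\tau_j+o(1),$$
where we used $\langle v_j,Z\rangle=0$. By induction, $nM_t=S(a_t)$ for all $t$. Since $v_j'\to v_j$, every change of position is an update. ∎

#### Directions provided by node permutations

**Lemma A.3.** *Under the hypotheses of Theorem 3.1, part 2, there is an asymmetric $Z$ such that $\mathcal D_Z$ is $p$-rich in $W$ for some $p\le k$. Moreover, $\mathcal D_Z$ contains a subspace $L$ of dimension at least $2k/3$.*

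*Proof.* If $m=2$, let $G=\{1,g\}$ and take any asymmetric $Z$. Every $v\in W$ satisfies $gv=-v$, so $(-v/2,g)$ is a wall pair with vector $v$. Hence $\mathcal D_Z=W$. From now on let $m\ge16$.

*Step 1: Two wall pairs.* Fix a unit vector $\omega\in\mathbb R^d$. For points $x_i=(a_i,b_i)\in\mathbb R^2$, $1\le i\le m$, define a symmetric matrix by
$$\iota(x)_{ii}=b_i\,\omega,\qquad \iota(x)_{ij}=\frac{a_i+a_j}{\sqrt{2m-4}}\,\omega\quad(i\ne j).$$
The map $\iota$ commutes with node permutations. Let $z_i=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$ and $Z=\iota(z)$. Expanding and using $\sum_iz_i=0$ gives
$$\langle h\,\iota(x),Z\rangle=\sum_i\langle x_i,z_{h(i)}\rangle .$$
In particular, $Z$ is asymmetric.

Consider the cycles $g_1=(1\,2\cdots m)$ and $g_2=(1\,2\cdots m-1)$. For $g_1$, let $x_i$ be an outer normal of the edge $[z_i,z_{g_1(i)}]$ of the polygon $z_1,\dots,z_m$. Then $\langle x_i,z_j\rangle$ is maximal exactly for $j\in\{i,g_1(i)\}$. The only permutations with $h(i)\in\{i,g_1(i)\}$ for all $i$ are $1$ and $g_1$. So $(\iota(x),g_1)$ is a wall pair.

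For $g_2$, use the polygon $z_1,\dots,z_{m-1}$ and let $x_m$ be a large positive multiple of $z_m$. This forces $h(m)=m$, and the same argument gives a wall pair.

*Step 2: Subspaces inside $\mathcal D_Z$.* The space $E=\{\iota(x):\sum_ix_i=0\}$ is $G$-invariant, contains $Z$, and has dimension at most $2(m-1)$. Put
$$L=(\operatorname{Fix}(g_1)+\operatorname{Fix}(g_2)+E)^\perp\subseteq W .$$
For $c\in\{1,2\}$, a wall pair $(Y,g_c)$ remains one after either of the following changes to $Y$:

- adding a small $Y'$ with $(g_c-1)Y'\perp Z$;
- adding any element of $E^\perp$.

The range of $g_c-1$ is $\operatorname{Fix}(g_c)^\perp$, and $(g_c-1)E^\perp=E^\perp\cap\operatorname{Fix}(g_c)^\perp\supseteq L$. Hence $\mathcal D_Z\supseteq O_c+L$ for some nonempty relatively open subset $O_c$ of $(\operatorname{Fix}(g_c)+\mathbb RZ)^\perp$. Scaling, negation and closure then give
$$\mathbb Rb+L\subseteq\mathcal D_Z\qquad\text{for all }b\in O_1\cup O_2. \tag{4}$$

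We claim that $O_1\cup O_2$ spans $W$. A vector orthogonal to both sets can be written as $A_1+\lambda_1Z=A_2+\lambda_2Z$ with $A_c\in\operatorname{Fix}(g_c)$. The first $m-1$ diagonal entries of $A_1-A_2$ are all equal, while those of $Z$ are not. So $\lambda_1=\lambda_2$ and $A_1=A_2$. The group generated by $g_1$ and $g_2$ is 2-transitive, so $A_1\in\operatorname{Fix}(G)$. This proves the claim.

*Step 3: Dimensions.* Let $s=k-\dim L$. The dimension of $\operatorname{Fix}(g_c)$ is $d$ times the number of orbits of $g_c$ on matrix positions, and $\operatorname{Fix}(g_1)\cap\operatorname{Fix}(g_2)$ has dimension $2d$.

For directed graphs, the two orbit counts are $m$ and $m+2$. Hence $s\le2(m-1)(d+1)-1$, and
$$k-3s\ge d(m^2-6m+4)-6m+8\ge m^2-12m+12\ge0 .$$
For undirected graphs, they are $\lfloor m/2\rfloor+1$ and $\lfloor(m-1)/2\rfloor+3$. Hence $s\le(m-1)(d+2)-1$, and
$$k-3s\ge\tfrac d2(m^2-5m+2)-6m+8\ge\tfrac12(m^2-17m+18)\ge0 .$$
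In both cases $\dim L\ge2s$ and $\dim L\ge2k/3$. If $s=0$ we are done, so assume $s\ge1$.

*Step 4: The basis.* Choose $s$ vectors in $O_1\cup O_2$ that form a basis of $W$ modulo $L$. Subtract their projections onto $L$, and let $\Gamma$ be the Gram matrix of the resulting vectors.

Choose orthonormal $\nu_1,\dots,\nu_s\in L$ and a number $\lambda>\|\Gamma\|$. Since $\dim L\ge2s$, there are $s$ vectors in $L$, orthogonal to all $\nu_a$, with Gram matrix $\lambda I-\Gamma$. Add them to the previous $s$ vectors and divide by $\sqrt\lambda$. This gives orthonormal vectors $b_1,\dots,b_s$ that are orthogonal to all $\nu_a$, span $W$ modulo $L$, and satisfy $\mathbb Rb_a+L\subseteq\mathcal D_Z$ by (4).

Extend $b_1,\nu_1,\dots,b_s,\nu_s$, in this order, to an orthonormal basis $f_1,\dots,f_k$ of $W$. For $\ell\le2s$, the span of $f_{\ell-1}$ and $f_\ell$ lies in some $\mathbb Rb_a+L$, hence in $\mathcal D_Z$.

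For $\ell>2s$, write $x=\nu+\sum_a\alpha_ab_a$ with $\nu\in L$. Then $x$ is the average of the $s$ vectors $\nu+s\alpha_ab_a\in\mathcal D_Z$. Each of them differs from $x$ by an element of $\operatorname{span}(b_1,\dots,b_s)\subseteq U_{\ell-2}$. So $\mathcal D_Z$ is $s$-rich. ∎

#### Completion of the proofs

Take $q=\lfloor n/(6k^2)\rfloor$. Then $pk(3q+1)+2\le6k^2q\le n$, so Lemmas A.1–A.3 give part 2 of Theorem 3.1.

For Corollary 3.2, apply Lemma A.1 inside $L$ with $p=1$ and $q=2$. Lemma A.2 gives $2^{\dim L}$ updates with $n=7\dim L+2$. Finally, $\dim L=\Theta(d)$ if $m=2$, and $\dim L=\Theta(m^2)$ if $d=1$. ∎

### A.3 Proof of Theorem 3.3

We show that, with high probability, every update after the second increases $\|S_t\|^2$ by a definite amount. Put $r_0=d(m-1)$. We use three elementary facts.

**(F1)** *If $h\ne1$, then $\dim\operatorname{Fix}(h)^\perp\ge r_0$.* Suppose that $h(a)=b\ne a$. There are $2m-1$ unordered positions, including diagonal ones, that contain $a$ or $b$. Among them only $\{a,b\}$ can be fixed by $h$. A cycle of $j\ge2$ positions contributes $d(j-1)\ge dj/2$ to the dimension. This proves the claim for symmetric matrices, which form an invariant subspace in the directed case.

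**(F2)** *If $v\in\sum_{i\in I}\operatorname{Fix}(h_i)^\perp$, then $\|v\|\le N\max_{i\in I}\|h_iv-v\|$.* Indeed, the average of $hv$ over the group generated by the $h_i$ is zero, and each element of this group is a product of fewer than $N$ generators.

**(F3)** *A Gaussian vector in $\mathbb R^r$ with covariance at least $\varsigma^2I$ has norm at most $x$ with probability at most $(x/\varsigma)^r$.* This follows by bounding its density on a cube.

Fix $\theta$, and put $B=1+\sqrt D+\sqrt{2\ln(n/\theta^{r_0})}$. By Gaussian concentration, the event $\mathcal B=\{\max_i\|X_i\|\le B\}$ fails with probability at most $\theta^{r_0}$.

**Lemma A.4.** *Fix a subspace $R\subseteq V$ of dimension $r\ge1$, a set $I$ of $2r$ indices, and linear maps $A_i:V\to V$ of norm at most $2$. Let $0<2\varepsilon\le\alpha\le1$. The probability that $\mathcal B$ holds and some unit vector $y\in R$ satisfies*
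$$\|A_iy\|\ge\alpha\quad\text{and}\quad|\langle X_i,A_iy\rangle|\le\varepsilon\qquad\text{for all }i\in I$$
*is at most $\big(96B\varepsilon/(\sigma\alpha)^2\big)^r$.*

*Proof.* The unit sphere of $R$ has an $\varepsilon/(2B)$-net of size at most $(6B/\varepsilon)^r$. A net point $y'$ nearest to $y$ satisfies $\|A_iy'\|\ge\alpha/2$ and $|\langle X_i,A_iy'\rangle|\le2\varepsilon$ for all $i\in I$. For fixed $y'$, independence bounds the probability of this by $(4\varepsilon/(\sigma\alpha))^{2r}$. A union bound over the net completes the proof. ∎

Set
$$\beta=\frac{\theta\sigma^2}{96N^3B},\qquad\alpha=\frac\beta{nNB},\qquad\varepsilon=\frac{\theta\sigma^2\alpha^2}{96n^2N^5B},\qquad\gamma=\frac{\theta\sigma}{n^2N^5}.$$
All exceptional events below are intersected with $\mathcal B$. They depend only on the sample, so the conclusions hold for all runs at once.

**Step 1: The iterates stay far from symmetric matrices.** Fix $h\ne1$. Let $Q_h$ be the orthogonal projection onto $\operatorname{Fix}(h)^\perp$, and let $r$ be its rank. Consider the event that some sum $S=\sum_ig_iX_i$ is aligned to an asymmetric $Y$ and satisfies $\|Q_hS\|\le\beta$.

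If $n<2r$, then (F3) and a union bound over the $g_i$ bound its probability by $N^{2r}(\beta/\sigma)^r\le(\theta/N)^r$.

If $n\ge2r$, put $y=Q_hY/\|Q_hY\|$. The numbers $\langle h^jg_iX_i,y\rangle$ average to zero over a period of $h$. By alignment, they are largest at $j=0$. Hence $\langle g_iX_i,y\rangle\ge0$ for all $i$. These $n$ numbers sum to $\langle S,y\rangle\le\beta$, so each lies in $[0,\beta]$.

Apply Lemma A.4 to the first $2r$ indices, with $A_i=g_i^{-1}$ and with $(1,\beta)$ in place of $(\alpha,\varepsilon)$. A union bound over $g_1,\dots,g_{2r}$ gives probability at most $N^{2r}(96B\beta/\sigma^2)^r=(\theta/N)^r$.

By (F1), the total over all $h\neq 1$ is at most $\theta^{r_0}$. Almost surely, every element of the finite set $\mathcal P$ is asymmetric. For $t\ge2$, the sum $S_t$ is aligned to $S_{t-1}\in\mathcal P$. Outside the exceptional events, and using (F2), we conclude that
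$$\|Q_hS_t\|>\beta\quad\text{and}\quad\|hS_t-S_t\|>\beta/N\qquad(h\ne1,\ t\ge2). \tag{5}$$

**Step 2: Every later update makes progress.** Consider an update $t\ge2$. Write $g_i=g_i^t$ and $g_i^{t+1}=h_ig_i$, and put
$$I=\{i:h_i\ne1\},\qquad\Delta_i=(h_i-1)g_iX_i,\qquad u=S_{t+1}-S_t=\sum_{i\in I}\Delta_i .$$
All $\Delta_i$ lie in $R=\sum_{i\in I}\operatorname{Fix}(h_i)^\perp$. Let $r=\dim R$, so that $r\ge r_0$. We compare $|I|$ with $r$ rather than with $D$, which keeps the exponent of $n$ bounded.

*Case $|I|\le2r$.* Fix $I$ and the pairs $(g_i,h_i)_{i\in I}$. Then $u$ is a Gaussian vector in $R$. By (F2), its variance in any unit direction $v\in R$ is
$$\sigma^2\sum_{i\in I}\|h_i^{-1}v-v\|^2\ge\sigma^2/N^2 .$$
For given $r$, there are at most $(nN^2)^{2r}$ choices of these data. By (F3), the probability that one of them gives $\|u\|\le\gamma$ is at most $(nN^2)^{2r}(N\gamma/\sigma)^r=\theta^r$. Outside this event, (1) shows that the update increases $\|S_t\|^2$ by at least $\gamma^2$.

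*Case $|I|>2r$.* Let $Q$ be the orthogonal projection onto $R$. By (5), we have $\beta<\|QS_t\|\le nB$. Put $y=QS_t/\|QS_t\|$ and $A_i=g_i^{-1}(h_i^{-1}-1)$. For $i\in I$, the map $A_i$ vanishes on $R^\perp$, so (5) gives $\|A_iy\|\ge\alpha$. Alignment gives
$$\langle X_i,A_iy\rangle=\langle\Delta_i,y\rangle=\frac{\langle\Delta_i,S_t\rangle}{\|QS_t\|}\ge0 .$$
If $\langle u,y\rangle\le\varepsilon$, all these numbers lie in $[0,\varepsilon]$. The event of Lemma A.4 then occurs for any $2r$ indices in $I$.

The space $R$ is a sum of at most $r$ spaces $\operatorname{Fix}(h)^\perp$, so there are at most $N^r$ possibilities for it. There are at most $(nN^2)^{2r}$ choices of the $2r$ indices and their pairs $(g_i,h_i)$. The total probability is at most
$$N^r(nN^2)^{2r}\big(96B\varepsilon/(\sigma\alpha)^2\big)^r=\theta^r .$$
Outside this event, (1) shows that the increase is at least $2\langle u,S_t\rangle=2\|QS_t\|\langle u,y\rangle\ge2\beta\varepsilon$.

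**Step 3: Counting updates.** The total failure probability, including that of $\mathcal B$, is at most
$$2\theta^{r_0}+2\sum_{r\ge r_0}\theta^r\le6\theta^{r_0}.$$
Otherwise, since $\gamma^2\ge\beta\varepsilon$ and $\|S_t\|\le nB$ for $t\ge1$, we obtain
$$T^*\le2+\frac{n^2B^2}{\beta\varepsilon}=2+\frac{96^4\,n^6N^{16}B^8}{\sigma^8\theta^4}.$$
Because $r_0\le D$, we have $B^2=O((D+\ln n)\ln(1/\theta))$. This proves part 1.

If $r_0\ge5$, applying part 1 with $\theta=2^{-j}$ for $j\ge1$ gives
$$\mathbb E\,T^*=O(\Phi)\Big(1+\sum_{j\ge1}(j+1)^4\,2^{4j}\,2^{-5j}\Big)=O(\Phi).$$
This proves part 2.

**Step 4: The limit.** Fix an index $i$, permutations $g\ne g'$, and $g_1,\dots,g_n\in G$. Since $n\ge2$ and $G$ acts faithfully, $\langle(g-g')X_i,\sum_jg_jX_j\rangle$ is a nonzero polynomial in the sample. Almost surely, none of these finitely many polynomials vanishes.

Then the optimal alignments $g_iX_i$ to the limit $M$ of any run are unique, and so they remain optimal near $M$. As in [2], it follows that $F_n(Y)=\sum_i\|g_iX_i-Y\|^2$ for $Y$ near $M$. By stationarity, $M$ is the unique minimizer of this quadratic. This proves part 3. ∎

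### A.4 Proof of Proposition 3.4

Put $B=1+\sqrt D+\sqrt{2\ln(2n/\eta)}$ and $\chi=\sigma\eta/(nm^2)$. With probability at least $1-\eta/2$, all sample graphs have norm at most $B$. By (F3) and a union bound, with probability at least $1-\eta/2$, any two node attributes of the same sample graph differ by at least $\chi$ in their first coordinate.

On these events, every nonzero $\Delta_i$ has norm at least $\chi$. Each guarded step thus changes the current sum $S$ by a vector $u$ with $\|u\|\ge\chi$ and $\langle u,S\rangle\ge0$. It increases $\|S\|^2$ by at least $\chi^2$, so there are at most $n^2B^2/\chi^2$ such steps. When all $\Delta_i$ vanish, $S/n$ is stationary. ∎
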